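\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\gft}{\mathrm{gft}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ceq}{\coloneqq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
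\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newenvironment{proofsketch}{\par\noindent{\bf Proof Sketch\ }}{\hfill$\blacksquare$\par\medskip}

\title{Repeated Bilateral Trade: One Stationary Side Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated bilateral trade when valuations are not i.i.d.\ over time.
The platform posts one price per round and sees only whether each trader accepts it.
Against arbitrary sequences the regret is linear, and the known $T^{2/3}$ guarantees require two independent i.i.d.\ sequences.
We show that it is enough for the two sequences to be independent and for \emph{one} of them to be stationary.
The other may be adversarial, the learner need not know which is which, and neither mixing nor ergodicity is required.
For every Rawls-to-Nash fairness objective, we obtain regret $O(T^{2/3}\ln^3T)$ against the best price \emph{in hindsight}, which is optimal up to logarithmic factors.
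In particular, the adversarial impossibility disappears when one of two arbitrary sequences is cyclically shifted by a single random offset.
Under bounded marginal densities, the same rate holds against the ex-ante best price for the classical gain from trade, and for every symmetric, concave, homogeneous objective.
\end{abstract}

\noindent\textbf{Keywords:} bilateral trade, fairness, online learning, partial monitoring, stationary processes

\section{Introduction}

In online bilateral trade, a platform offers a price to each arriving seller-buyer pair and tries to improve its prices from their answers.
Its reward may be the total surplus \citep{mor24}, the gain of the worse-off trader \citep{fair24}, or a H\"older mean of the two gains \citep{quest26,eff26}.
In none of these cases do the answers reveal the reward.
Evaluating a price requires knowing how often a seller who would accept less meets a buyer who would pay more, and a single price never asks both questions of the same pair.

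The works above overcome this by combining the answer of one round's seller with that of another round's buyer.
This is valid when the two valuation sequences are independent and i.i.d., and it gives regret of order $T^{2/3}$.
Without assumptions, the regret is linear.
The i.i.d.\ assumption is a strong one, since it excludes seasons, trends, and persistent regimes.
\citet{quest26} list its relaxation among their open directions.
They suggest using richer mechanisms, and expect the guarantees to deteriorate.

In this paper we keep both the mechanism and the regret rate.
Independence over time can be dropped altogether, and only one side of the market needs a time-invariant law.

This is not because the realized market resembles a product distribution.
Let the sellers alternate between the valuations $0$ and $1$, and let the buyers do the same, with independent uniform phases.
The average fair gain at price $1/2$ is then $1/4$ or $0$, depending on the relative phase.
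Any estimator built on the product of the marginals reports $1/8$.
Our algorithm accounts for all such alignments, including aperiodic and transient ones, and competes with the best price for the pairs that actually meet.

\subsection{Problem Formulation}

At each round $t$, a seller and a buyer have private valuations $S_t,B_t\in[0,1]$.
The learner chooses $P_t\in[0,1]$ and observes $Y_t\ceq\I\{S_t\le P_t\}$ and $Z_t\ceq\I\{P_t\le B_t\}$.

\subsubsection{Objectives}
A \emph{score} is a continuous, symmetric, concave, positively homogeneous function $W\colon\R_+^2\to\R_+$ with $W(1,1)=1$.
It defines the reward
\[
 \gft_W(p,s,b)\ceq\I\{s\le p\le b\}\,W\bigl((p-s)_+,(b-p)_+\bigr).
\]
Symmetry and concavity give $W(x,y)\le(x+y)/2$, so rewards lie in $[0,1/2]$.
We call a score \emph{fair} if $W(x,y)\le\sqrt{xy}$.
The H\"older means $M_\lambda(x,y)=((x^\lambda+y^\lambda)/2)^{1/\lambda}$, extended by continuity, are scores for $\lambda\in[-\infty,1]$.
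Those with $\lambda\le0$ are fair.
They form the Rawls-to-Nash family of \citet{quest26}, from $M_{-\infty}=\min$ to the geometric mean $M_0$.
The score $M_1$ gives half the classical gain from trade.

\subsubsection{Valuation Model}
The sequences $\bS=(S_t)_{t\ge1}$ and $\bB=(B_t)_{t\ge1}$ are drawn before the interaction, independently of the learner's randomization.
A sequence $(X_t)_{t\ge1}$ is \emph{stationary} if it has the same law as $(X_{t+1})_{t\ge1}$.

\begin{assumption}[One Stationary Side]\label{ass}
Either $\bB$ is stationary conditionally on $\bS$, or $\bS$ is stationary conditionally on $\bB$.
\end{assumption}

This holds whenever $\bS$ and $\bB$ are independent and one of them is stationary.
The stationary side may be periodic, non-ergodic, or a hidden Markov chain with any mixing time.
The other side may be any fixed sequence.
Both may depend on the horizon and on the algorithm.
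The learner is not told which alternative holds.

\subsubsection{Learning Objectives}
The \emph{regret in hindsight} is the usual adversarial regret on the realized sequences,
\[
 \Reg_W(T)\ceq\sup_{p\in[0,1]}\sum_{t=1}^T\gft_W(p,S_t,B_t)-\E\Bigl[\sum_{t=1}^T\gft_W(P_t,S_t,B_t)\Bigm|\bS,\bB\Bigr].
\]
The i.i.d.\ literature studies the \emph{ex-ante regret}
\[
 R_W(T)\ceq\sup_{p\in[0,1]}\E\sum_{t=1}^T\bigl(\gft_W(p,S_t,B_t)-\gft_W(P_t,S_t,B_t)\bigr)\le\E[\Reg_W(T)].
\]
In \emph{pure exploration}, the learner posts $n$ prices and then estimates the realized curves $\overline G_\lambda(p)\ceq\frac1n\sum_{t\le n}\gft_{M_\lambda}(p,S_t,B_t)$.

Throughout, $C$ is a universal constant that may change from line to line, $[T]\ceq\{1,\dots,T\}$, $\|X\|_{L^2}\ceq(\E|X|^2)^{1/2}$, and $\ee(x)\ceq\exp(\sqrt{-1}\,x)$.

\subsection{Our Contributions}

\begin{itemize}
\item \emph{Optimal Regret without Mixing.}
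Under Assumption~\ref{ass}, every fair score admits expected regret in hindsight $O(T^{2/3}\ln^3T)$, with a universal constant (Theorem~\ref{thm:fair}).
For the Rawls-to-Nash family, this matches the i.i.d.\ lower bound up to logarithmic factors.

\item \emph{Adversarial Sequences and a Single Shift.}
For any two fixed sequences, the same bound holds on average over their $T$ cyclic alignments (Corollary~\ref{cor:cut}).
Thus $\log_2T$ random bits in the whole input bring the regret from $T$ down to $\widetilde O(T^{2/3})$.

\item \emph{From Fairness to Efficiency.}
If each valuation has a bounded marginal density, every score, including the gain from trade, admits ex-ante regret $\widetilde O(T^{2/3})$ (Theorem~\ref{thm:all}).

\item \emph{Uniform Estimation.}
After $n$ uniformly random prices, the realized curves can be estimated with error $\widetilde O(n^{-1/2})$, simultaneously for all prices and all $\lambda\le0$ (Theorem~\ref{thm:est}).

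\item \emph{Limits.}
Stationarity cannot be weakened to identical marginals.
Moreover, the sample complexity of estimation is linear in the inverse failure probability, rather than logarithmic as in the i.i.d.\ case (Proposition~\ref{prop:limits}).
\end{itemize}

\subsection{Techniques and Challenges}

The first difficulty is that the reward is a product of two quantities that cannot be observed in the same round.
We observe one of them and replace the other by a forecast.
An adversarial sequence cannot be forecast accurately, and we ask for much less.
The forecast errors, viewed as an array indexed by time and price, should have small Fourier coefficients on every time interval.
Probing a side in a fraction $\eta$ of the rounds makes these coefficients $\widetilde O(\sqrt{n/\eta})$ on intervals of length $n$ (Lemma~\ref{lem:forecast}).

This suffices because such errors are almost uncorrelated with \emph{every} independent stationary sequence.
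The mean square of the correlation is an average of the errors' squared Fourier transform, taken against a spectral measure of mass at most one.
No property of that measure enters, which is why no mixing time appears.
When the side being forecast is itself the stationary one, we start the forecaster at a random time and use Parseval's identity (Lemma~\ref{lem:transfer}).

The second difficulty is that this argument controls only second moments, so a union bound over prices would cost a polynomial factor.
We split the score into two halves, each Lipschitz in one trader's gain, and in each half we forecast that trader.
The derivative of a half is a mixture of indicators of wedges, whose Fourier coefficients have polylogarithmic $\ell_1$ norm.
Changing the price only changes the phases of these coefficients, so the maximum over prices costs nothing (Proposition~\ref{prop:bias}).

The third difficulty is that the resulting reward estimates can have a constant bias in every round.
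Their errors cancel over intervals, but they are not martingale differences, and they may be correlated with the learner's weights.
For ordinary exponential weights, summation by parts then gives only $T^{3/4}$.
We cut the past into dyadic blocks and give longer blocks slightly smaller learning rates.
The gap between consecutive rates absorbs the errors (Lemma~\ref{lem:weights}).

\subsection{Related Work}

\citet{mor24} proved that the gain from trade can be learned at rate $T^{2/3}$ from independent i.i.d.\ valuations with bounded densities, and that the adversarial problem is unlearnable.
\citet{fair24} obtained the same rate for $M_{-\infty}$ without densities.
Our starting point is \citet{quest26}, who treated all $\lambda\le0$ through a bilinear kernel identity.
Equation~\eqref{eq:bilinear} below is a discrete version of that identity, cut along the diagonal.
\citet{eff26} treated $\lambda\in(0,1]$ under bounded densities.
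All four works assume i.i.d.\ rounds in their upper bounds for this feedback.

Existing guarantees beyond the i.i.d.\ model change the problem in other ways.
They compete with half of the optimum \citep{azar22}, post two prices against a smoothed adversary \citep{smooth24}, or allow subsidized trades \citep{gbb24,perturbed26}, possibly with richer feedback \citep{jin26}.
With subsidies and acceptance bits, the adversarial rate for the gain from trade is $T^{3/4}$ \citep{chen25}.
These models allow dependence between the two traders of a round, so they are not comparable with ours.

Assumption~\ref{ass} is essentially the null hypothesis of the shift test of \citet{harris20}, which concerns fully observed series.
In pricing and bandit problems, temporal structure has been handled through mixing conditions \citep{fan21} or by detecting periods with Fourier methods \citep{seasonal20}.

We borrow several ideas.
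Replacing a sparse weighted sample by a bounded function with nearly the same Fourier coefficients is the dense-model method \citep{green05,ttv09}.
Our forecaster is an instance of defensive forecasting \citep{vovk05}, with a step size for each interval as in \citet{daniely15}.
Lemma~\ref{lem:fourier} is a discrete form of classical bounds on Lebesgue constants of polygons \citep[see][]{liflyand06}.
Bounds for experts with corrupted feedback \citep{amir20,hoeven22} depend on the sizes of the individual errors, whereas we must use their cancellation.
Theorem~\ref{thm:all} combines costly probes with feedback from ordinary rounds, following \citet{mor24}.
It samples more densely near promising prices, as \citet{eff26} do, and implements this by smoothing exponential weights with a kernel, as in \citet{bubeck17}.

\section{The Wedge Reconstruction Lemma}\label{s:wedge}

For $(x,y)\in\R^2$, let $U_\kappa(x,y)\ceq\min(x,\kappa y)_+$ if $\kappa\in[1,\infty)$, and let $U_\infty(x,y)\ceq x_+\I\{y\ge0\}$.
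The derivative of $U_\kappa$ in $x$ is the indicator of a wedge.
Every score is built from these functions.

\begin{lemma}[Wedge Reconstruction Lemma]\label{lem:wedge}
For every score $W$, there is a measure $\nu$ of mass $1/2$ on $[1,\infty]$ such that $U\ceq\int U_\kappa\dif\nu(\kappa)$ satisfies
\[
 \gft_W(p,s,b)=U(p-s,b-p)+U(b-p,p-s).
\]
If $(x,y),(x',y')\in[-1,1]^2$ differ by at most $\delta$ in each coordinate, then
\begin{equation}\label{eq:modulus}
 U(x,y)-U(x',y')\le\delta/2+U(1,y)-U(1,y-\delta).
\end{equation}
If $W$ is fair, the right-hand side is at most $\delta/2+\sqrt\delta$.
\end{lemma}

Fix an integer $N\ge1$ and let $\cV\ceq\{0,\dots,N\}$.
Set $s_t\ceq\lceil NS_t\rceil$ and $b_t\ceq\lfloor NB_t\rfloor$.
The answers to the price $v/N$ are $x_t(v)\ceq\I\{s_t\le v\}$ and $y_t(v)\ceq\I\{v\le b_t\}$.
The \emph{rounded reward} is
\[
 g_t(k)\ceq\gft_W(k/N,s_t/N,b_t/N)\le\gft_W(k/N,S_t,B_t),\qquad k\in\cV,
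\]
where the inequality holds because $U$ is nondecreasing.
For fair scores, Lemma~\ref{lem:wedge} with $\delta=2/N$ gives
\begin{equation}\label{eq:round}
 \bigl|\gft_W(p,S_t,B_t)-g_t(\lfloor Np\rfloor)\bigr|\le5/\sqrt N .
\end{equation}

On $\Z^2$, define $D(i,j)\ceq U(i,j)-U(i-1,j)$ and $h(i,j)\ceq D(i,j)-D(i,j-1)$.
Both vanish unless $i\ge1$ and $j\ge0$.
Also $h\ge0$, because $\partial_xU_\kappa$ is nondecreasing in $y$.
For $x,y\in\R^\cV$, let
\[
 \Phi^S_k(x,y)\ceq\frac1N\sum_{v,w\in\cV}h(k-v,w-k)x(v)y(w),\qquad
 \Phi^B_k(x,y)\ceq\frac1N\sum_{v,w\in\cV}h(w-k,k-v)x(v)y(w).
\]
Telescoping both sums and using homogeneity, we obtain
\begin{equation}\label{eq:bilinear}
 g_t(k)=\Phi^S_k(x_t,y_t)+\Phi^B_k(x_t,y_t).
\end{equation}
The split is useful because $D$ is bounded and has a short Fourier expansion.
Write $D_\kappa$ for $D$ when $U=U_\kappa$.

\begin{lemma}[Fourier Expansion of a Wedge]\label{lem:fourier}
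For every $\kappa\in[1,\infty]$, there are finitely many $a_m\in\mathbb C$ and $\theta_m,\phi_m\in\R$ such that $\sum_m|a_m|\le C\ln^2(2N)$ and
\[
 D_\kappa(i,j)=\sum_ma_m\,\ee(\theta_mi+\phi_mj)\qquad\text{for all }i,j\in\{-N,\dots,N\}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:wedge}.

\section{A Score-Free Forecasting Procedure}

Fix $T\ge3$, $N\le T$, and a probing rate $\eta\in(0,1/2]$.
For every $t\ge1$, draw a label $\xi_t\in\{\mathrm S,\mathrm B,0\}$ with probabilities $\eta,\eta,1-2\eta$, and a uniform $V_t\in\cV$, all independently.
If $\xi_t\ne0$, the learner posts $V_t/N$.
It records $x_t(V_t)$ if $\xi_t=\mathrm S$ and $y_t(V_t)$ if $\xi_t=\mathrm B$.
We call these rounds seller and buyer \emph{probes}.

\subsection{Forecasts}

Let $\Lambda\ceq8\ln T$.
Let $\cF$ be the family of \emph{tests}
\[
 f(u,v)=\I\{u\in I\}\cos(\omega u+\theta v+\vartheta),
\]
indexed by an interval $I\subseteq[T]$ with $|I|\ge4\Lambda/\eta$ and by $\omega,\theta,\vartheta\in\frac{2\pi}{T^2}[T^2]$.
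Thus $|\cF|\le T^8=e^\Lambda$.
The step size of such a test is $\gamma_f\ceq\sqrt{\Lambda/(\eta|I|)}\le1/2$.

\begin{algo}[Seller Forecaster Started at Round $\sigma$]\label{alg:forecast}
Set $K_0(f)\ceq1$ for all $f\in\cF$.
For $u=1,\dots,T$, with $t=\sigma+u-1$:
\begin{enumerate}
\item For each $v\in\cV$, forecast $x_t(v)$ by $\I\bigl\{\sum_f\gamma_fK_{u-1}(f)f(u,v)>0\bigr\}$.
Let $r_u(v)$ be $x_t(v)$ minus its forecast.
\item Set $K_u(f)\ceq K_{u-1}(f)\bigl(1+\gamma_f\I\{\xi_t=\mathrm S\}f(u,V_t)r_u(V_t)\bigr)$.
\end{enumerate}
The buyer forecaster is the same, with $y_t$ and $\mathrm B$ in place of $x_t$ and $\mathrm S$.
\end{algo}

The updates use only the probes.
Steps beyond the horizon are defined for the analysis and are never executed.
For $r\in\R^\cV$, write $r[\theta]\ceq\frac1{N+1}\sum_vr(v)\ee(\theta v)$.

\begin{lemma}[Small Fourier Coefficients on Every Interval]\label{lem:forecast}
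For all fixed valuations and every $\sigma$, the variable
\[
 \Xi\ceq\sup_{I,\omega,\theta}\ |I|^{-1/2}\Bigl|\sum_{u\in I}r_u[\theta]\,\ee(\omega u)\Bigr|,
\]
where $I\subseteq[T]$ ranges over nonempty intervals and $\omega,\theta$ over $\R$, satisfies $\E[\Xi^2]\le C\ln T/\eta$.
\end{lemma}

Divide time into the \emph{epochs} $\{2^m,\dots,2^{m+1}-1\}$, $m\ge0$.
For each $m$, draw $\sigma_m$ uniformly from $[2^m]$, independently of everything else.
For $t$ in epoch $m$, let $\widehat x_t$ and $\widehat y_t$ be the forecasts of the two forecasters started at $\sigma_m$.
Put $r^S_t\ceq x_t-\widehat x_t$ and $r^B_t\ceq y_t-\widehat y_t$.
The next lemma is the only place where Assumption~\ref{ass} is used directly.

\begin{lemma}[Transference Lemma]\label{lem:transfer}
Under Assumption~\ref{ass}, for every interval $I\subseteq[T]$ and all $\theta,\phi\in\R$,
\[
 \Bigl\|\sum_{t\in I}r^S_t[\theta]\,\ee(\phi b_t)\Bigr\|_{L^2}+\Bigl\|\sum_{t\in I}r^B_t[\theta]\,\ee(\phi s_t)\Bigr\|_{L^2}\le C\sqrt{|I|\ln T/\eta}.
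\]
\end{lemma}

\subsection{Surrogate Error Bounds}

We replace one argument in each half of \eqref{eq:bilinear} by its forecast.
This gives the \emph{surrogate reward}
\begin{equation}\label{eq:surrogate}
 \bar g_t(k)\ceq\Phi^S_k(\widehat x_t,y_t)+\Phi^B_k(x_t,\widehat y_t)=\sum_{v\in\cV}\bigl(\alpha_t(k,v)x_t(v)+\beta_t(k,v)y_t(v)\bigr),
\end{equation}
whose coefficients
\[
 \alpha_t(k,v)\ceq\frac1N\sum_wh(w-k,k-v)\widehat y_t(w),\qquad
 \beta_t(k,w)\ceq\frac1N\sum_vh(k-v,w-k)\widehat x_t(v)
\]
are known before round $t$.
For an interval $I\subseteq[T]$, let $\Delta_I\ceq\max_k|\sum_{t\in I}(g_t(k)-\bar g_t(k))|$.
Let $\Delta_I^\kappa$ be the same quantity when $g_t$ and $\bar g_t$ are defined by \eqref{eq:bilinear} and \eqref{eq:surrogate} with $U=U_\kappa$.
By linearity, $\Delta_I\le\int\Delta_I^\kappa\dif\nu(\kappa)$.

\begin{proposition}[Surrogate Error Bound]\label{prop:bias}
Under Assumption~\ref{ass}, for every score, every $\kappa\in[1,\infty]$, and every interval $I\subseteq[T]$, both $\E[(\Delta^\kappa_I)^2]$ and $\E[\Delta_I^2]$ are at most $C|I|\ln^5T/\eta$.
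\end{proposition}
\begin{proofsketch}
By Lemma~\ref{lem:fourier}, the error is a combination of the sums in Lemma~\ref{lem:transfer}.
The price enters only through factors of modulus one.
Appendix~\ref{app:forecast} proves this result together with Lemmas~\ref{lem:forecast} and~\ref{lem:transfer}.
\end{proofsketch}

\subsection{Uniform Estimation Guarantees}

The surrogate reward is linear in the answers, so a single probe estimates it without bias.
We use
\begin{equation}\label{eq:zfair}
 z_t(k)\ceq\frac{N+1}{\eta}\Bigl(\I\{\xi_t=\mathrm S\}\,\alpha_t(k,V_t)Y_t+\I\{\xi_t=\mathrm B\}\,\beta_t(k,V_t)Z_t\Bigr).
\end{equation}
For pure exploration, take $T=N=n$ and $\eta=1/2$, so that every price is uniform on the grid.
Given $\lambda\in[-\infty,0]$, let $\lambda'$ be a point of $\Gamma_n\ceq\{-j/n:0\le j\le n^2\}$ nearest to $\max(\lambda,-n)$.
Set $\widehat G_\lambda(p)\ceq\frac1n\sum_{t\le n}z_t(\lfloor np\rfloor)$, with $z_t$ computed for the score $M_{\lambda'}$.

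\begin{theorem}[Uniform Estimation of the Realized Curves]\label{thm:est}
Under Assumption~\ref{ass}, for every $n\ge3$,
\[
 \E\Bigl[\sup_{\lambda\in[-\infty,0]}\ \sup_{p\in[0,1]}\bigl|\widehat G_\lambda(p)-\overline G_\lambda(p)\bigr|^2\Bigr]\le\frac{C\ln^7n}{n}.
\]
\end{theorem}
\begin{proofsketch}
The measures $\nu$ of the scores on the grid $\Gamma_n$ are dominated by one measure of mass $O(\ln n)$.
Hence Proposition~\ref{prop:bias} controls all their biases at once.
The remaining error is a martingale.
See Appendix~\ref{app:est}.
\end{proofsketch}

By Markov's inequality, $\widetilde O(1/(\varepsilon^2\delta))$ rounds give accuracy $\varepsilon$ with probability $1-\delta$, even if the fairness level is chosen after seeing the data.

\section{Regret Guarantees}

A \emph{dyadic interval} of level $\ell\ge0$ is a set $J=\{j2^\ell+1,\dots,(j+1)2^\ell\}$ with $j\ge0$, and we write $\ell(J)=\ell$.
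The binary expansion of $t-1$ partitions $[t-1]$ into dyadic intervals of strictly decreasing levels.
Call this partition $\mathcal D_t$.
Given $c>0$ and vectors $z_t\in\R^\cV$, define the distribution $q_t$ on $\cV$ by
\begin{equation}\label{eq:weights}
 q_t(k)\propto\exp\Bigl(\sum_{J\in\mathcal D_t}\frac{1}{(\ell(J)+3)\,c}\sum_{u\in J}z_u(k)\Bigr).
\end{equation}
The following bound is deterministic, so the unobserved errors $d_t$ may depend on the weights in any way.

\begin{lemma}[Exponential Weights with Cancelling Errors]\label{lem:weights}
Let $z_t,d_t\in\R^\cV$ for $t\in[2^{\bar\ell}]$, with every coordinate of $z_t$ at most $c$.
For every distribution $\pi$ on $\cV$,
\[
 \sum_t\ip{\pi-q_t}{z_t+d_t}\le(\bar\ell+2)\,c\ln(N+1)+\frac1c\sum_t\ip{q_t}{z_t^2}+\frac1c\sum_J\Bigl\|\sum_{t\in J}d_t\Bigr\|_\infty^2,
\]
where $J$ ranges over the dyadic subintervals of $[2^{\bar\ell}]$ and $z_t^2$ is the coordinatewise square.
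\end{lemma}

Our pricing algorithm has a \emph{fair} version and a \emph{general} version.
The general version perturbs its prices with the stochastic matrix $Q(k,v)\propto(1+|k-v|)^{-2}$ on $\cV$.
Writing $\widetilde q_t\ceq q_tQ$, and $k_t/N$ for the posted price, it uses the estimator
\begin{equation}\label{eq:zall}
\begin{split}
 z_t(k)\ceq{}&\sum_v(Q\alpha_t+Q\beta_t)(k,v)\\
 &-\frac{\I\{\xi_t=0\}}{(1-2\eta)\,\widetilde q_t(k_t)}\Bigl((Q\alpha_t)(k,k_t)(1-Y_t)+(Q\beta_t)(k,k_t)(1-Z_t)\Bigr),
\end{split}
\end{equation}
where $Q\alpha_t$ and $Q\beta_t$ are matrix products.

\begin{algo}[Forecast and Price]\label{alg:main}
The input is a score $W$ and a horizon $T\ge3$.
Set $\eta\ceq T^{-1/3}\ln^2T$ and $c\ceq T^{2/3}\ln T$.
If $\eta>1/4$, post arbitrary prices.
Otherwise, use one of the following settings.
\begin{itemize}
\item \emph{Fair version:} $N=\lceil T^{2/3}\rceil$, the identity matrix as $Q$, and the estimator \eqref{eq:zfair}.
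\item \emph{General version:} $N=\lceil T^{1/3}\ln T\rceil$, the matrix $Q$ above, and the estimator \eqref{eq:zall}.
\end{itemize}
For $t=1,\dots,T$:
\begin{enumerate}
\item Compute the forecasts $\widehat x_t,\widehat y_t$ and the weights \eqref{eq:weights}.
\item If $\xi_t\ne0$, set $k_t\ceq V_t$. Otherwise, draw $k_t\sim q_tQ$.
\item Post $P_t\ceq k_t/N$, observe $(Y_t,Z_t)$, compute $z_t$, and update the forecasters.
\end{enumerate}
\end{algo}

We can now state our main result.

\begin{theorem}[Regret in Hindsight for Fair Scores]\label{thm:fair}
Under Assumption~\ref{ass}, for every fair score $W$ and every $T\ge3$, the fair version of Algorithm~\ref{alg:main} satisfies
\[
 \E\bigl[(\Reg_W(T))_+\bigr]\le C\,T^{2/3}\ln^3T.
\]
\end{theorem}
\begin{proofsketch}
Apply Lemma~\ref{lem:weights} with $d_t=g_t-\bar g_t$.
By Proposition~\ref{prop:bias}, each level of dyadic intervals contributes $\widetilde O(T/(c\eta))$.
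The probes cost $\eta T$, so the total is $\widetilde O(\eta T+c+T/(c\eta))$.
Appendix~\ref{app:regret} proves the lemma and the theorem.
\end{proofsketch}

For every $\lambda\le0$ and $T\ge19$, every policy has $R_{M_\lambda}(T)\ge10^{-6}T^{2/3}$ on some pair of independent i.i.d.\ sequences \citep[Theorem~9]{quest26}.
The minimax rate under Assumption~\ref{ass} is therefore $\widetilde\Theta(T^{2/3})$ throughout the Rawls-to-Nash family, for both notions of regret.

\begin{corollary}[A Single Random Shift]\label{cor:cut}
Fix a fair score and any two sequences of $T$ seller and buyer valuations.
Let $\Reg^{(j)}$ be the regret in hindsight of the fair version of Algorithm~\ref{alg:main} when the buyers are cyclically shifted by $j$ positions.
Then
\[
 \frac1T\sum_{j=0}^{T-1}\bigl(\Reg^{(j)}\bigr)_+\le C\,T^{2/3}\ln^3T.
\]
In particular, all but a fraction $\delta$ of the shifts have regret at most $C\,T^{2/3}\ln^3T/\delta$.
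\end{corollary}
\begin{proof}
Extend both sequences periodically and shift the buyers by a uniform offset.
The buyer sequence is then stationary.
Apply Theorem~\ref{thm:fair} and Markov's inequality.
\end{proof}

For $\lambda\in(0,1]$, the regret is linear even for independent i.i.d.\ valuations, unless their laws are restricted \citep[Theorem~3.1]{eff26}.
We impose a density bound on the one-dimensional marginals only.
The valuations may still be deterministic given the past.

\begin{theorem}[Regret for All Scores]\label{thm:all}
Suppose that Assumption~\ref{ass} holds and that each $S_t$ and each $B_t$ has a density bounded by $L$.
For every score $W$ and every $T\ge3$, the general version of Algorithm~\ref{alg:main}, which does not use $L$, satisfies
\[
 R_W(T)\le C\,(L+\ln^3T)\,T^{2/3}.
\]
\end{theorem}
\begin{proofsketch}
By concavity, the coefficients in \eqref{eq:zall} decay like $1/(1+|k-v|)$.
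Their squares are thus dominated by $Q(k,v)$, and the weighted second moment of the estimator is $O(N)$.
Perturbing the benchmark price by $Q$ costs $O(L\ln N/N)$ per round.
See Appendix~\ref{app:regret}.
\end{proofsketch}

The exponent is again optimal for H\"older means.
For $\lambda\in[0,1]$, $L\ge20$, and $T\ge32$, independent i.i.d.\ instances force regret $T^{2/3}/12800$ \citep[Theorem~2.5]{eff26}.

\section{Dropping Stationarity, and the Cost of Confidence}

One might hope to assume only that the law of each valuation is constant over time, or to recover the exponential confidence bounds of the i.i.d.\ model.
Neither is possible.

\begin{proposition}[Two Limits]\label{prop:limits}
Fix $\lambda\in[-\infty,0]$.
\begin{enumerate}
\item[(i)] For every $T$ and every policy, there are independent sequences $\bS$ and $\bB$, each with identically distributed terms, such that $\E[\Reg_{M_\lambda}(T)]\ge T/576$.
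\item[(ii)] For every $n\ge C$, every exploration policy of length $n$, and every estimator of $\overline G_\lambda(11/16)$, there is a market satisfying Assumption~\ref{ass} in which the error exceeds $1/400$ with probability at least $1/(3n)$.
\end{enumerate}
\end{proposition}
\begin{proofsketch}
Both claims hide the correlated hard instances of \citet{quest26} inside a pair of independent sequences.
The hard alignment has constant probability in (i), and probability $1/n$ in (ii).
See Appendix~\ref{app:limits}.
\end{proofsketch}

\section{Computational Costs}

Given the values of $W$ on the integer grid, all procedures use polynomially many arithmetic operations.
Computing $\alpha_t$, $\beta_t$, $z_t$, and $q_t$ directly costs $O(N^3)$ per round.
The dominant cost is that of Algorithm~\ref{alg:forecast}, which maintains up to $T^8$ tests.
We chose this family to keep the proof short and have not tried to make it practical.

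\section{Further Directions}

Corollary~\ref{cor:cut} draws the shift from the whole horizon, and we do not know the minimax regret when the shift is confined to a shorter window.
Our analysis also requires that valuations do not react to past prices, and it leaves a logarithmic gap to the lower bounds.
Finally, Lemmas~\ref{lem:forecast}, \ref{lem:transfer}, and~\ref{lem:weights} make no use of the threshold form of the answers.
They may help in other problems where the reward is a product of signals that cannot be observed together.

\appendix

\section{Proofs of the Reconstruction Results}\label{app:wedge}

\begin{proof}[Proof of Lemma~\ref{lem:wedge}]
On $\R_+^2$, define
\[
 U(x,y)\ceq W\bigl(x,\min(x,y)\bigr)-\tfrac12\min(x,y),
\]
and set $U\ceq0$ elsewhere.
For $x\ge y\ge0$, we have $U(x,y)=W(x,y)-y/2$ and $U(y,x)=y/2$.
By symmetry, $U(x,y)+U(y,x)=W(x,y)$ on all of $\R_+^2$, which is the claimed identity.

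The function $U(\cdot,1)$ equals $x/2$ on $[0,1]$ and $W(x,1)-1/2$ on $[1,\infty)$.
Since $W(\cdot,1)$ is concave and nonnegative on a half-line, it is nondecreasing.
Its right derivative at $1$ is at most $1/2$, because $W(x,1)\le(x+1)/2$ with equality at $x=1$.
Hence the right derivative $\psi$ of $U(\cdot,1)$ is nonnegative, nonincreasing, and right-continuous on $[0,\infty)$, and it equals $1/2$ on $[0,1)$.
Define $\nu$ on $[1,\infty]$ by $\nu((x,\infty])=\psi(x)$ for $x\ge0$.
Then
\[
 U(x,1)=\int_0^x\psi(u)\dif u=\int\min(x,\kappa)\dif\nu(\kappa).
\]
Homogeneity gives $U=\int U_\kappa\dif\nu$ for $x\ge0$ and $y>0$.
Letting $y\downarrow0$ gives it for $y=0$, and both sides vanish outside $\R_+^2$.

Each $U_\kappa$ is nondecreasing in both variables, $1$-Lipschitz in $x$, and concave in $y\ge0$.
Its increments in $y$ are nondecreasing in $x$.
These properties pass to $U$, with Lipschitz constant $1/2$.
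Therefore
\[
 U(x',y')\ge U(x,y-\delta)-\delta/2
 \quad\text{and}\quad
 U(x,y)-U(x,y-\delta)\le U(1,y)-U(1,y-\delta),
\]
which proves \eqref{eq:modulus}.
If $W$ is fair, then $U(1,0)=0$.
Concavity then bounds the last difference by $U(1,\delta)\le W(1,\delta)\le\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
We first expand the indicator $\chi$ of a half-plane, restricted to the grid $\{-N,\dots,N\}^2$.
Since the grid is finite, there is an affine function $A$ with $A\ge1$ where $\chi=1$ and $A\le-1$ where $\chi=0$.
These constraints on the three coefficients of $A$ define a nonempty polyhedron.
It contains no line, so it has a vertex.
Apply Cramer's rule at that vertex and clear the denominator.
This shows that $A$ can be chosen with integer coefficients of size at most $6N^2$.
Its values on the grid are then integers in $[-R,R]$, where $R\ceq18N^3$.

For $0<|m|\le R$, the $m$-th Fourier coefficient of the indicator of $\{1,\dots,R\}$ in $\Z/(2R+1)\Z$ has modulus at most
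\[
 \frac1{(2R+1)\,|\sin(\pi m/(2R+1))|}\le\frac1{2|m|}.
\]
Composing this Fourier series with $A$ writes $\chi$ as a combination of functions $\ee(\theta i+\phi j)$, with coefficients of $\ell_1$ norm at most $2+\ln R$.
A product of two such indicators thus has an expansion of norm at most $(2+\ln R)^2$.

Finally, $D_\infty(i,j)=\I\{i>0\}\I\{j+1>0\}$ and, for finite $\kappa$,
\[
 D_\kappa(i,j)=\int_0^1\I\{i>0\}\,\I\{\kappa j-i+u>0\}\dif u.
\]
On the grid, this is a convex combination of finitely many such products.
\end{proof}

\section{Proofs for the Forecasting Procedure}\label{app:forecast}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
If $\sum_f\gamma_fK_{u-1}(f)f(u,v)$ is positive, the forecast is $1$ and $r_u(v)\le0$.
Otherwise, the forecast is $0$ and $r_u(v)\ge0$.
In both cases, the product of this sum with $r_u(v)$ is nonpositive.
Hence $\sum_fK_u(f)$ never increases.
All its terms are positive, so $K_T(f)\le e^\Lambda$ for every $f$.

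Fix a test $f$ with interval $I$.
Let $m_u(f)\ceq\frac1{N+1}\sum_vf(u,v)r_u(v)$, which is determined before step $u$, and let $m(f)\ceq\sum_um_u(f)$.
Since $1/(1+a)\le1-a+2a^2$ for $|a|\le1/2$, the conditional expectation of $K_{u-1}(f)/K_u(f)$ given the past is at most
\[
 \exp\bigl(-\eta\gamma_fm_u(f)+2\eta\gamma_f^2\,\I\{u\in I\}\bigr).
\]
Iterating and using $\eta\gamma_f^2|I|=\Lambda$, we get $\E[e^{\eta\gamma_fm(f)}/K_T(f)]\le e^{2\Lambda}$.
Thus $\E[e^{\eta\gamma_fm(f)}]\le e^{3\Lambda}$.
Let $X\ceq\max_f(\eta\gamma_fm(f))_+$, with $X\ceq0$ if $\cF$ is empty.
A union bound gives $\Pb[X>4\Lambda+a]\le e^{-a}$ for $a\ge0$, so $\|X\|_{L^2}\le4\Lambda+2$.
By the definition of $\gamma_f$, every test satisfies $m(f)\le X\sqrt{|I|/(\eta\Lambda)}$.

Now fix $I,\omega,\theta$.
If $|I|<4\Lambda/\eta$, the modulus in the definition of $\Xi$ is at most $|I|\le2\sqrt{|I|\Lambda/\eta}$.
Otherwise, for a suitable phase $\vartheta$, it equals
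\[
 \frac1{N+1}\sum_{u\in I}\sum_vr_u(v)\cos(\omega u+\theta v+\vartheta).
\]
Round $\omega,\theta,\vartheta$ modulo $2\pi$ to the nearest multiples of $2\pi/T^2$.
This turns the expression into some $m(f)$ and changes it by at most $T(T+N+1)\pi/T^2\le10$.
Hence
\[
 \Xi\le2\sqrt{\Lambda/\eta}+X/\sqrt{\eta\Lambda}+10,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The assumption and the forecasters are symmetric in the two sides, so we bound only the first term.
By conditioning, we may suppose that one sequence is deterministic and the other is stationary.
We may also suppose that $I$ lies in a single epoch $m$.
Indeed, a general $I$ consists of at most two partial epochs and some complete ones.
The square roots of their lengths sum to at most $6\sqrt{|I|}$, so the triangle inequality gives the general case.
Write $n\ceq|I|\le2^m$ and $\chi_t\ceq\ee(\phi b_t)$.

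\smallskip\noindent\emph{Case 1: $\bS$ is deterministic and $\bB$ is stationary.}
By Herglotz's theorem, there is a probability measure $\tau$ on $[0,2\pi)$ with $\E[\chi_t\overline{\chi_{t'}}]=\int\ee(\omega(t-t'))\dif\tau(\omega)$ for all $t,t'$.
The errors $r^S_t$ depend only on $\bS$, on $\sigma_m$, and on the variables $(\xi_u,V_u)$.
They are therefore independent of $\bB$, and
\[
 \E\Bigl|\sum_{t\in I}r_t^S[\theta]\chi_t\Bigr|^2=\E\int\Bigl|\sum_{t\in I}r_t^S[\theta]\,\ee(\omega t)\Bigr|^2\dif\tau(\omega)\le n\,\E[\Xi^2].
\]
Here $\Xi$ refers to the forecaster started at $\sigma_m$.

\smallskip\noindent\emph{Case 2: $\bB$ is deterministic and $\bS$ is stationary.}
The process $(S_t,\xi_t,V_t)_{t\ge1}$ is stationary.
Hence the law of the errors $(r_u)_{u\in[T]}$ in Algorithm~\ref{alg:forecast} is the same for every starting round.
Let $\rho_u\ceq r_u[\theta]$ and $\Xi$ refer to the forecaster started at round $1$.
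Since $\sigma_m$ is uniform and independent of this process,
\begin{equation}\label{eq:starts}
 \E\Bigl|\sum_{t\in I}r_t^S[\theta]\chi_t\Bigr|^2=2^{-m}\,\E\sum_{\sigma=1}^{2^m}\Bigl|\sum_{t\in I}\rho_{t-\sigma+1}\chi_t\Bigr|^2 .
\end{equation}
Split $[2^m]$ into at most $2^{m+1}/n$ intervals of length at most $n$.
As $\sigma$ ranges over one of them and $t$ over $I$, the index $t-\sigma+1$ ranges over an interval $J\subseteq[T]$ with $|J|\le2n$.
Replace $\rho$ by zero outside $J$, and extend the sum over $\sigma$ to all of $\Z$.
By Parseval's identity, this group of starting rounds contributes at most
\[
 \frac1{2\pi}\int_0^{2\pi}\Bigl|\sum_{t\in I}\chi_t\,\ee(\omega t)\Bigr|^2\,\Bigl|\sum_{u\in J}\rho_u\,\ee(-\omega u)\Bigr|^2\dif\omega\le n\cdot2n\,\Xi^2 .
\]
So \eqref{eq:starts} is at most $4n\,\E[\Xi^2]$.

In both cases, Lemma~\ref{lem:forecast}, applied conditionally on $\bS$ and on the starting round, completes the proof.
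\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Take $U=U_\kappa$.
By bilinearity, $g_t(k)-\bar g_t(k)=\Phi_k^S(r_t^S,y_t)+\Phi^B_k(x_t,r_t^B)$.
Telescoping over $w$ and applying Lemma~\ref{lem:fourier}, we get
\begin{align*}
 \Phi_k^S(r_t^S,y_t)&=\frac1N\sum_vD_\kappa(k-v,b_t-k)\,r_t^S(v)\\
 &=\frac{N+1}N\sum_ma_m\,\ee\bigl((\theta_m-\phi_m)k\bigr)\,r_t^S[-\theta_m]\,\ee(\phi_mb_t).
\end{align*}
Therefore
\[
 \max_k\Bigl|\sum_{t\in I}\Phi_k^S(r_t^S,y_t)\Bigr|\le2\sum_m|a_m|\,\Bigl|\sum_{t\in I}r_t^S[-\theta_m]\,\ee(\phi_mb_t)\Bigr|.
\]
The coefficients and frequencies are deterministic.
By Lemma~\ref{lem:transfer}, the right-hand side has $L^2$ norm at most $C\ln^2T\sqrt{|I|\ln T/\eta}$.
The same argument applies to $\Phi_k^B(x_t,r_t^B)=\frac1N\sum_wD_\kappa(w-k,k-s_t)r_t^B(w)$.
This proves the bound for $\Delta_I^\kappa$.
Minkowski's integral inequality gives the bound for $\Delta_I$.
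\end{proof}

\section{Proofs for Estimation Guarantees}\label{app:est}

Let $\E_t$ denote expectation conditional on all valuations, all starting rounds $\sigma_m$, and the learner's randomization in the rounds before $t$.
Under this conditioning, $q_t,\alpha_t,\beta_t,g_t$, and $\bar g_t$ are fixed.

\begin{lemma}[Moments of the Estimators]\label{lem:moments}
\leavevmode
\begin{enumerate}
\item[(a)] For a fair score, the estimator \eqref{eq:zfair} satisfies $\E_t[z_t]=\bar g_t$, $0\le z_t(k)\le2\sqrt N/\eta$, and $\E_t[z_t(k)^2]\le4(1+\ln N)/\eta$.
\item[(b)] For any score and $\eta\le1/4$, the estimator \eqref{eq:zall} satisfies $\E_t[z_t]=Q\bar g_t$, $z_t(k)\le1$, and $\E_t\ip{q_t}{z_t^2}\le1+384(N+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two expectations follow from \eqref{eq:surrogate}.
For $|j|\le N$, let
\[
 \mu(j)\ceq\frac1N\sum_{i=1}^Nh(i,j)=U\bigl(1,\tfrac jN\bigr)-U\bigl(1,\tfrac{j-1}N\bigr).
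\]
Since $h\ge0$ and the forecasts lie in $\{0,1\}$, we have $0\le\alpha_t(k,v)\le\mu(k-v)$ and $0\le\beta_t(k,v)\le\mu(v-k)$.
Also $\mu(j)=0$ for $j<0$, and $\sum_j\mu(j)=U(1,1)=1/2$.
For $j\ge1$, concavity gives $\mu(j)\le U(1,j/N)/j$.

(a) For a fair score, $\mu(0)=0$ and $\mu(j)\le(Nj)^{-1/2}$ for $j\ge1$.
This gives the range of $z_t(k)$, and
\[
 \E_t[z_t(k)^2]\le\frac{2(N+1)}\eta\sum_j\mu(j)^2\le\frac{4(1+\ln N)}\eta .
\]

(b) The first line of \eqref{eq:zall} lies in $[0,1]$ and the subtracted term is nonnegative, so $z_t(k)\le1$.
Let $d\ceq|k-v|$.
The normalizing constants of $Q$ lie in $[1,3]$, so $Q(k,v)\le(1+d)^{-2}\le3Q(k,v)$.
Moreover, $\mu(j)\le1/(1+|j|)$ for all $j$.
Every $k'$ is at distance at least $d/2$ from $v$ or from $k$.
Splitting the sum accordingly,
\[
 (Q\beta_t)(k,v)\le\sum_{k'}Q(k,k')\mu(v-k')\le\frac2{1+d}+\frac4{(1+d)^2}\cdot\frac12\le\frac4{1+d}.
\]
The same holds for $Q\alpha_t$, so $(Q\alpha_t+Q\beta_t)(k,v)^2\le192\,Q(k,v)$.
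Using $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, we conclude that
\[
 \E_t\ip{q_t}{z_t^2}\le1+2\sum_v\frac{192\sum_kq_t(k)Q(k,v)}{\widetilde q_t(v)}=1+384(N+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We use three facts from \citet[Appendix~B]{quest26}.
\begin{itemize}
\item On $[0,1]^2$, $M_\lambda$ is nondecreasing and $1$-Lipschitz in $\lambda\in(-\infty,0]$.
\item For $\lambda<0$, we have $\min(x,y)\le M_\lambda(x,y)\le2^{-1/\lambda}\min(x,y)$.
\item For finite $\lambda\le0$ and $x,y>0$, we have $\partial^2_{xy}M_\lambda(x,y)\le(1-\lambda)(1-u)^{-\lambda}/\sqrt{xy}$, where $u=|x-y|/(x+y)$.
\end{itemize}
The first two give $|M_\lambda-M_{\lambda'}|\le1/n$ on $[0,1]^2$.
By \eqref{eq:round}, the supremum of the errors is thus at most
\[
 \frac6{\sqrt n}+\frac1n\max_{\lambda\in\Gamma_n}\Delta_{[n]}+\frac1n\max_{\lambda\in\Gamma_n,\,k\in\cV}\Bigl|\sum_{t\le n}\bigl(z_t(k)-\bar g_t(k)\bigr)\Bigr|,
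\]
where each quantity is computed for the score $M_\lambda$.

\smallskip\noindent\emph{Step 1: the bias.}
Fix $\lambda\in\Gamma_n$.
In the proof of Lemma~\ref{lem:wedge}, we have $\psi(\kappa)=\partial_xM_\lambda(\kappa,1)$ for $\kappa\ge1$, with $\psi(1)=1/2$ and $\psi(\infty)=0$.
By Euler's identity for homogeneous functions, $\nu$ has density $-\psi'(\kappa)=\partial^2_{xy}M_\lambda(\kappa,1)/\kappa$.
Since $(1-\lambda)u(1-u)^{-\lambda}\le1$ for $u\in[0,1]$, the third fact bounds this density by
\[
 F(\kappa)\ceq\kappa^{-3/2}\min\Bigl(n+1,\frac{\kappa+1}{\kappa-1}\Bigr),\qquad\text{where}\quad\int_1^\infty F(\kappa)\dif\kappa\le C\ln n .
\]
The forecasts do not depend on $\lambda$, so $\max_\lambda\Delta_{[n]}\le\int\Delta^\kappa_{[n]}F(\kappa)\dif\kappa$.
By Proposition~\ref{prop:bias}, this has $L^2$ norm at most $C\sqrt n\ln^{7/2}n$.

\smallskip\noindent\emph{Step 2: the fluctuations.}
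By Lemma~\ref{lem:moments}(a), each sum in the last term is a martingale with increments bounded by $b=4\sqrt n$ and predictable variation at most $v=8n(1+\ln n)$.
By the inequality of \citet{freedman75}, its modulus exceeds $a$ with probability at most $2\exp(-a^2/(2v+2ab/3))$.
Take a union bound over the $(n^2+1)(n+1)$ pairs $(\lambda,k)$ and integrate the tail.
This bounds the $L^2$ norm of the maximum by $C\sqrt n\ln n$.
\end{proof}

\section{Proofs for Regret Guarantees}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Write $c_\ell\ceq(\ell+2)c$, $z_J\ceq\sum_{t\in J}z_t$, and $d_J\ceq\sum_{t\in J}d_t$.
For a dyadic interval $I$, let
\[
 \mathcal R(I)\ceq\frac1c\sum_{t\in I}\ip{q_t}{z_t^2}+\frac1{2c}\sum_{t\in I}\|d_t\|_\infty^2+\frac1{2c}\sum_{J\subsetneq I\text{ dyadic}}\|d_J\|_\infty^2 .
\]
We claim that, if $I$ has level $\ell$ and $q$ is the distribution used in its first round, then every distribution $\pi$ satisfies
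\begin{equation}\label{eq:induction}
 \sum_{t\in I}\ip{\pi-q_t}{z_t+d_t}\le c_\ell\,\KL(\pi\|q)+\mathcal R(I).
\end{equation}
The lemma follows by taking $I=[2^{\bar\ell}]$, for which $q$ is uniform.
We prove the claim by induction on $\ell$, using the following consequence of Pinsker's inequality:
\begin{equation}\label{eq:pinsker}
 \ip{\pi-q}{d}\le\frac c2\|\pi-q\|_1^2+\frac{\|d\|_\infty^2}{2c}\le c\,\KL(\pi\|q)+\frac{\|d\|_\infty^2}{2c}.
\end{equation}

\smallskip\noindent\emph{Base case.}
The variational formula for relative entropy and the bound $e^a\le1+a+a^2$ for $a\le1$ give
\[
 \ip{\pi}{z_t}\le c\,\KL(\pi\|q_t)+c\ln\ip{q_t}{e^{z_t/c}}\le c\,\KL(\pi\|q_t)+\ip{q_t}{z_t}+\frac1c\ip{q_t}{z_t^2}.
\]
Adding \eqref{eq:pinsker} with $d=d_t$ proves \eqref{eq:induction} for $I=\{t\}$.

\smallskip\noindent\emph{Inductive step.}
Let $I$ have level $\ell+1$, with first half $I'$ and second half $I''$.
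By \eqref{eq:weights}, the first round of $I''$ uses the distribution $q'\propto q\exp(z_{I'}/c_{\ell+1})$.
Consequently,
\begin{equation}\label{eq:three}
 \ip{\pi-q'}{z_{I'}}=c_{\ell+1}\bigl(\KL(\pi\|q)-\KL(\pi\|q')-\KL(q'\|q)\bigr).
\end{equation}
The left-hand side of \eqref{eq:induction} equals
\[
 \sum_{t\in I'}\ip{q'-q_t}{z_t+d_t}+\sum_{t\in I''}\ip{\pi-q_t}{z_t+d_t}+\ip{\pi-q'}{z_{I'}}+\ip{\pi-q'}{d_{I'}}.
\]
Bound the two sums by the induction hypothesis, with comparators $q'$ and $\pi$.
Use \eqref{eq:three} for the third term and \eqref{eq:pinsker} for the fourth.
The total is at most
\begin{multline*}
 c_{\ell+1}\KL(\pi\|q)+(c_\ell-c_{\ell+1})\KL(q'\|q)+(c_\ell+c-c_{\ell+1})\KL(\pi\|q')\\
 +\mathcal R(I')+\mathcal R(I'')+\frac{\|d_{I'}\|_\infty^2}{2c}.
\end{multline*}
The second term is nonpositive, the third is zero, and the last three sum to at most $\mathcal R(I)$.
\end{proof}

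\begin{proof}[Proof of Theorems~\ref{thm:fair} and~\ref{thm:all}]
If $\eta>1/4$, the regret is at most $T\le4T^{2/3}\ln^2T$ and there is nothing to prove.
Otherwise $T^{1/3}\ge4\ln^2T$, so $T\ge64$ and $N\le T$.
In the fair version, $c\eta=T^{1/3}\ln^3T\ge2\sqrt N$.
By Lemma~\ref{lem:moments}, both versions therefore satisfy
\[
 z_t(k)\le c,\qquad\E_t[z_t]=Q\bar g_t,\qquad\E_t\ip{q_t}{z_t^2}\le C\,T^{1/3}\ln T .
\]

\smallskip\noindent\emph{Step 1: regret on the grid.}
Let $d_t\ceq Q(g_t-\bar g_t)$ for $t\le T$.
Let $\bar\ell\ceq\lceil\log_2T\rceil$, and set $z_t=d_t=0$ for $T<t\le2^{\bar\ell}$.
For $t\le T$, we have $\E_t[z_t+d_t]=Qg_t$.
Since $Q$ is stochastic, $\|d_J\|_\infty\le\Delta_{J\cap[T]}$.
Since the true reward dominates the rounded one, which lies in $[0,1/2]$,
\[
 \E_t[\gft_W(P_t,S_t,B_t)]\ge(1-2\eta)\ip{q_t}{Qg_t}\ge\ip{q_t}{Qg_t}-\eta .
\]
Apply Lemma~\ref{lem:weights} to each point mass $\pi$, and take expectations given the valuations.
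We obtain
\begin{equation}\label{eq:grid}
 \max_{k\in\cV}\sum_{t=1}^T(Qg_t)(k)-\E\Bigl[\sum_{t=1}^T\gft_W(P_t,S_t,B_t)\Bigm|\bS,\bB\Bigr]\le\mathcal E,
\end{equation}
where
\[
 \mathcal E\ceq\eta T+(\bar\ell+2)\,c\ln(N+1)+\frac{C\,T^{4/3}\ln T}{c}+\frac1c\sum_J\E\bigl[\Delta_{J\cap[T]}^2\bigm|\bS,\bB\bigr]\ge0 .
\]
The lengths $|J\cap[T]|$ sum to $(\bar\ell+1)T$.
By Proposition~\ref{prop:bias}, the last term has expectation at most $CT\ln^6T/(c\eta)$.
Substituting $c$ and $\eta$ gives $\E[\mathcal E]\le CT^{2/3}\ln^3T$.

\smallskip\noindent\emph{Step 2: fair scores.}
Here $Q$ is the identity.
By \eqref{eq:round} and \eqref{eq:grid}, we have $\Reg_W(T)\le\mathcal E+5T^{2/3}$.
The right-hand side is nonnegative, so Theorem~\ref{thm:fair} follows.

\smallskip\noindent\emph{Step 3: general scores.}
Fix $p\in[0,1]$ and let $k\ceq\lfloor Np\rfloor$.
For $\delta>0$, the density bound gives
\[
 \E\bigl[U(1,B_t-p)-U(1,B_t-p-\delta)\bigr]\le L\int_{-\infty}^1\bigl(U(1,y)-U(1,y-\delta)\bigr)\dif y\le\frac{L\delta}2,
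\]
and the same holds with $p-S_t$ in place of $B_t-p$.
For $k'\in\cV$, apply \eqref{eq:modulus} to both halves of the reward, with $\delta=(|k-k'|+2)/N$.
This yields $\E[\gft_W(p,S_t,B_t)-g_t(k')]\le(1+L)\delta$.
Averaging over $k'\sim Q(k,\cdot)$ and using $L\ge1$,
\[
 \E\bigl[\gft_W(p,S_t,B_t)-(Qg_t)(k)\bigr]\le\frac{2L}N\sum_{k'}\frac{2}{1+|k-k'|}\le CL\,T^{-1/3}.
\]
Summing over $t$ and adding the expectation of \eqref{eq:grid} proves Theorem~\ref{thm:all}.
\end{proof}

\section{Proof of the Two Limits}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
We recall the construction of \citet[Theorem~10 and Appendix~J]{quest26}.
With $\varepsilon=10^{-4}$, let
\[
\begin{aligned}
 I^S_0&=[0,\varepsilon],& I^S_1&=[\tfrac38-\varepsilon,\tfrac38],& I^S_2&=[\tfrac58-\varepsilon,\tfrac58],\\
 I^B_0&=[\tfrac38,\tfrac38+\varepsilon],& I^B_1&=[\tfrac58,\tfrac58+\varepsilon],& I^B_2&=[1-\varepsilon,1].
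\end{aligned}
\]
Indices are taken modulo $3$.
Let $\cL_j$ be the uniform law on $\bigcup_iI^S_i\times I^B_{j-i}$.
They prove the following for every $\lambda\le0$.
\begin{itemize}
\item The laws $\cL_0$ and $\cL_1$ give the same feedback distribution at every price.
\item Their expected rewards at the price $11/16$ differ by at least $1/96$.
\item Every policy has ex-ante regret at least $T/192$ on i.i.d.\ pairs from one of them.
\end{itemize}

(i) Fix a sequence $(i_t)$ in $\Z/3\Z$, and draw $a,a'$ independently and uniformly from $\Z/3\Z$.
Given these, draw all valuations independently, with $S_t$ uniform on $I^S_{a+i_t}$ and $B_t$ uniform on $I^B_{a'-i_t}$.
Then $\bS$ and $\bB$ are independent, and each has identically distributed terms.

Now average over an i.i.d.\ uniform choice of $(i_t)$.
Given $(a,a')$, the pairs are then i.i.d.\ with law $\cL_{a+a'}$.
The expected regret in hindsight is thus at least the mean of the three ex-ante regrets.
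These are nonnegative, so their mean is at least $T/576$.
Some fixed sequence $(i_t)$ attains this bound.

(ii) Draw $j$ uniformly from $\{0,1\}$, draw $n$ i.i.d.\ pairs from $\cL_j$, and shift the buyers by a uniform offset as in Corollary~\ref{cor:cut}.
Condition on the offset being zero, which has probability $1/n$.
The estimate is then independent of $j$.
With probability at least $1/2$, it is at distance at least $1/192$ from the expected reward of the price $11/16$ under $\cL_j$.
For $n\ge C$, Chebyshev's inequality puts $\overline G_\lambda(11/16)$ within $1/400$ of that expected reward with probability at least $5/6$.
Since $1/192>2/400$, the error exceeds $1/400$ with conditional probability at least $1/3$.

Hence, for some fixed choice of the $n$ pairs, the error probability is at least $1/(3n)$.
For that choice, the randomly shifted market satisfies Assumption~\ref{ass}.
\end{proof}

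\end{document}
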